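\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\eb}{\mathbf e}
\newcommand{\Nn}{\mathsf N}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Optimal Continuity Rate of Sampled CLOT Control\\
under Strictly Feasible State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study hands-off control of a controllable single-input linear plant by minimization of the CLOT norm $\|u\|_1+\lambda\|u\|_2$, with bounds on the input and on the Euclidean norm of the state. Challapalli, Nagahara and Vidyasagar gave the bound $O(\sqrt h)$ for the difference between successive values of the optimal control, where $h$ is the sampling period. We determine the best bound that holds for all strictly feasible problems. The difference is always $o(\sqrt h)$, and there is one plant for which every prescribed rate $\omega(h)=o(\sqrt h)$ fails at some fixed initial state. Such behavior requires infinitely many separate contacts with the state bound. For a strictly feasible problem with finitely many boundary arcs and touch points, the difference is $O(h^{5/6})$. It is $O(h)$ if the contacts satisfy a nondegeneracy condition, or if the plant has order at most two. Without strict feasibility it need not tend to zero.
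\end{abstract}

\section{Introduction}

Sparse solutions of underdetermined linear equations are usually computed by minimizing a convex penalty. LASSO \cite{Tib} uses the $\ell^1$ norm, and the elastic net (EN) \cite{ZH} adds a squared $\ell^2$ norm. The CLOT (Combined $L$-One and Two) penalty of \cite{ACV} adds the $\ell^2$ norm itself, and thereby combines robust sparse recovery with the grouping effect.

Each of these penalties has a counterpart in control. The maximum hands-off control of \cite{NQN} steers a plant to the origin with an input of shortest support. For normal problems it is $L^1$ optimal, and it jumps between the values $0$ and $\pm1$. The EN cost was used in \cite{NQN} to remove the jumps, and the CLOT cost was proposed in \cite{CNV0} as a sparser alternative. Continuity in time of the CLOT control was later derived from a nonsmooth maximum principle in \cite{NCCV}.

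In practice the control is computed on a grid of step $h$. Challapalli, Nagahara and Vidyasagar \cite{CNV} considered the sampled problem with a bound $|x|\le\theta$ on the state. Their main result \cite[Theorem 5.1]{CNV} states that successive optimal values differ by $O(\sqrt h)$. It is natural to ask whether the true order is $h$.

The regularity theory for state constraints suggests a positive answer. Lipschitz continuity of optimal controls was proved by Hager \cite{Hag} under a linear independence condition, by Galbraith and Vinter \cite{GV} under positive linear independence, and by Bonnans \cite{Bon} for regular constraints of any fixed order. For first-order constraints, discrete Lipschitz bounds and error estimates are given in \cite{DH1,DH2,BF}. Shvartsman and Vinter \cite{SV} showed that Lipschitz continuity can be lost when the control set varies with time. For the constraint $|x|\le\theta$ and the plant $\dot x=Ax+Bu$, however, the independence conditions require $B^\top x\ne0$ whenever $|x|=\theta$. In dimension two or more the sphere always contains points with $B^\top x=0$, and near them the constraint has no fixed order.

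The present paper allows such points. Assuming strict feasibility, we improve the bound of \cite{CNV} to $o(\sqrt h)$, and we show that no further improvement holds in general. In particular, $O(h^\alpha)$ is false for every $\alpha>1/2$, even for a fixed time-invariant problem. We also prove the bound $O(h^{5/6})$ when the contact set has finitely many components, and the bound $O(h)$ under conditions that permit $B^\top x=0$ and input saturation at contact times. Strict feasibility is not assumed in \cite{CNV}, but an example shows that even $O(\sqrt h)$ can fail without it. Our proofs do not use the theorem of \cite{CNV}.

The lower bound rests on a trajectory whose contacts accumulate geometrically. This phenomenon is known for higher-order constraints from the work of Robbins \cite{Rob} and Milyutin \cite{Mil}, and the use of a rescaled return map is borrowed from chattering theory \cite{ZB}. The additional idea here is to design the plant so that the rescaled values of $B^\top x$ at successive contacts oscillate around zero with an irrational rotation number.

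Sections \ref{sec:prob}--\ref{sec:state} introduce the problem, its discretization and the state constraint. Section \ref{sec:main} states the results, Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p[0,T]$, and $a_+=\max(a,0)$. The letters $c,C$ denote positive constants that do not depend on the grid or on the time index. For nonnegative sequences, $a\lesssim b$ means $a\le Cb$, and $a\ll b$ means $a=o(b)$.

\section{Problem Formulation}\label{sec:prob}

Throughout, the plant is
\[
\dot x(t)=Ax(t)+Bw(t),\qquad x(0)=\xi\ne0,
\]
with $x(t)\in\R^n$, $w(t)\in\R$ and $(A,B)$ controllable. Its trajectory under the input $w$ is denoted by $x_w$. Given $T>0$ and $\lambda>0$, put
\[
\mathcal U=\{w:\ \|w\|_\infty\le1,\ x_w(T)=0\},\qquad
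J(w)=\|w\|_1+\lambda\|w\|_2 .
\]
The CLOT control minimizes $J$ over $\mathcal U$.

\section{Discretization}

Let $h=T/N$ and $t_k=kh$. Let $\mathcal U_N$ consist of those $w\in\mathcal U$ that take a constant value $\hat w_k$ on each cell $[t_k,t_{k+1})$. For such an input,
\[
J(w)=h\sum_k|\hat w_k|+\lambda\sqrt h\,\Big(\sum_k\hat w_k^2\Big)^{1/2},
\]
and the samples $x_w(t_k)$ obey the zero-order-hold recursion. This is the discretization used in \cite{CNV}.

\section{Optimal control with state constraints}\label{sec:state}

For a threshold $\theta>0$, the sampled problem of \cite{CNV} and its continuous-time counterpart are
\begin{align}
&\text{minimize } J(w)\ \text{ subject to }\ w\in\mathcal U_N,\quad |x_w(t_k)|\le\theta\quad(1\le k\le N-1),\label{PN}\\
&\text{minimize } J(w)\ \text{ subject to }\ w\in\mathcal U,\quad |x_w(t)|\le\theta\quad(0\le t\le T).\label{P}
\end{align}
We call the problem \emph{strictly feasible} if
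\begin{equation}\tag{S}\label{S}
\text{some } w^\circ\in\mathcal U\text{ satisfies }\ \|w^\circ\|_\infty<1\ \text{ and }\ \max_{0\le t\le T}|x_{w^\circ}(t)|<\theta .
\end{equation}
Suppose that the origin can be reached at time $T$ with amplitude less than one. Then, by taking convex combinations, \eqref{S} holds for every $\theta$ above the least threshold for which \eqref{P} is feasible.

Under \eqref{S}, problem \eqref{P} has a unique solution $u$, which is continuous, and \eqref{PN} has a unique solution $u_h$ for all large $N$ (Appendix \ref{app:A}). Let $x$ and $x_h$ be their trajectories, and put $\hat u_k=u_h(t_k)$ and $\hat x_k=x_h(t_k)$. The quantity to be estimated is
\[
\Delta_N=\max_{1\le k\le N-1}|\hat u_k-\hat u_{k-1}| .
\]

The \emph{contact set} is $\{t:|x(t)|=\theta\}$, a compact subset of $(0,T)$. Under a constant input $v$, the first two time derivatives of half the squared norm of the state, at a point $y$, are
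\[
G(y,v)=y^\top(Ay+Bv),\qquad F(y,v)=|Ay+Bv|^2+y^\top A(Ay+Bv).
\]
A contact time $\tau$ is \emph{degenerate} if both $B^\top x(\tau)=0$ and $F(x(\tau),u(\tau))=0$.

\section{Limiting behavior of the CLOT solution}\label{sec:main}

In all statements the data $A,B,\xi,T,\lambda,\theta$ are fixed while $h\to0$.

\begin{theorem}\label{thm:upper}
Assume \eqref{S}.
\begin{enumerate}
\item[(a)] $\Delta_N=o(\sqrt h)$.
\item[(b)] If the contact set has finitely many connected components, then $\Delta_N=O(h^{5/6})$.
\item[(c)] If no contact time is degenerate, or if $y^\top Ay=0$ for all $y\in B^\perp$, then $\Delta_N=O(h)$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:B}.

\begin{corollary}\label{cor}
Assume \eqref{S}. Then $\Delta_N=O(h)$ if the contact set is empty, if the form $y^\top Ay$ is definite on $B^\perp$, or if $n\le2$.
\end{corollary}

Indeed, $G(x,u)=0$ at every contact time, so a degenerate contact gives a nonzero $y\in B^\perp$ with $y^\top Ay=0$. If $n\le2$, the form is either definite or zero on $B^\perp$. The case of an empty contact set also follows directly from the optimality conditions.

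The next theorem shows that part (a) is optimal.

\begin{theorem}\label{thm:lower}
There exist a controllable pair $(A,B)$ with $A$ nilpotent, a horizon $T$, and a continuous family of initial states $\xi(\phi)\neq0$, $\phi\in[0,2\pi]$, all satisfying \eqref{S} with $\theta=1$, with the following property. For every $\lambda>0$ and every positive function $\omega(h)=o(\sqrt h)$,
\[
\limsup_{N\to\infty}\frac{\Delta_N}{\omega(T/N)}=\infty
\]
for all $\phi$ in a dense $G_\delta$ subset of $[0,2\pi]$.
\end{theorem}

The proof is given in Appendix \ref{app:C}. Informally, a contact with $F<0$, a positive multiplier and $B^\top x=\delta$ small is a boundary arc of length about $\delta^2$, on which the control changes by about $\delta$. It therefore produces an increment of order $\sqrt h$ when $h\approx\delta^2$. We arrange for a single trajectory to have infinitely many such arcs, with $\delta$ tending to zero arbitrarily fast along a subsequence.

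\section{Examples}\label{sec:ex}

\subsection{Failure without strict feasibility}

Take $\dot x_1=x_2$, $\dot x_2=w$, $\xi=(-1,0)^\top$ and $T=\theta=2$. The only element of $\mathcal U$ equals $1$ on $[0,1)$ and $-1$ on $[1,2]$, and it respects the state bound. Hence $\Delta_N=2$ for every even $N$. So \eqref{S} cannot be deleted from Theorem \ref{thm:upper}, and \cite[Theorem 5.1]{CNV} also needs a hypothesis of this kind.

\subsection{Problems with exact order $h$}

Under \eqref{S}, $u_h\to u$ uniformly by Lemma \ref{lem:contact}. Hence $\liminf\Delta_N/h\ge(\max u-\min u)/T$, and the order in Theorem \ref{thm:upper}(c) is exact unless $u$ is constant. By Corollary \ref{cor}, this applies to the damped oscillator $P_2$ of \cite{CNV} in every minimal realization and for all strictly feasible data.

\section{Conclusions}\label{sec:concl}

For strictly feasible problems, the best general bound on the increments of the sampled CLOT control is $o(\sqrt h)$. A better power of $h$ holds whenever the contact set has finitely many components, and the order $h$ holds under the conditions of Theorem \ref{thm:upper}(c). We do not know whether the exponent $5/6$ is optimal. The plant in Theorem \ref{thm:lower} has large order, and the least order for which $O(h)$ can fail remains open; it is at least three.

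\appendix

\section{Preliminaries}\label{app:A}

We assume \eqref{S} in this appendix and the next. The first three lemmas use standard arguments of convex optimization. Let $\Phi w=\int_0^Te^{A(T-t)}Bw(t)\,dt$, and let $\Pi$ replace a function by its averages over the cells. Define
\[
V(w)=|x_w(T)|+\max_{0\le t\le T}\tfrac12(|x_w(t)|^2-\theta^2)_+ ,
\]
and define $V_N$ in the same way with the maximum over $t_1,\dots,t_{N-1}$.

\subsection{Feasibility and uniqueness}

\begin{lemma}\label{lem:repair}
If $\|w\|_\infty\le1$, then some control feasible for \eqref{P} lies within $L^\infty$ distance $CV(w)$ of $w$. For large $N$, the same holds for \eqref{PN}, $V_N$ and step functions $w$ on the grid. Moreover,
\begin{equation}\label{growth}
J(w)+J(w')-2J\big(\tfrac12(w+w')\big)\ge c\|w-w'\|_2^2\qquad(w,w'\in\mathcal U).
\end{equation}
\end{lemma}

\begin{proof}
By controllability, $R=\Phi^*(\Phi\Phi^*)^{-1}$ is a right inverse of $\Phi$ whose values are smooth functions. Since $\Phi\Pi R\to I$, the maps $R_N=\Pi R(\Phi\Pi R)^{-1}$ are right inverses whose values are step functions, and they are bounded into $L^\infty$ uniformly in large $N$. Since $\Pi w^\circ\to w^\circ$ in $L^1$, the step function $\Pi w^\circ-R_Nx_{\Pi w^\circ}(T)$ satisfies \eqref{S} with a margin independent of large $N$.

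The control $w-Rx_w(T)$ reaches the origin and violates the convex inequality constraints by $O(V(w))$. A convex combination with $w^\circ$, in which $w^\circ$ has weight $O(V(w))$, is feasible. The sampled case is identical.

For \eqref{growth}, note that $\Phi w=\Phi w'=-e^{AT}\xi\ne0$. So $\|w\|_2$ and $\|w'\|_2$ lie in $[c,\sqrt T]$. Put $p=w/\|w\|_2$ and $p'=w'/\|w'\|_2$. Then $w=|e^{AT}\xi|\,p/|\Phi p|$ with $|\Phi p|\ge c$, and likewise for $w'$. Thus $\|w-w'\|_2\le C\|p-p'\|_2$. Now use the convexity of $\|\cdot\|_1$ and the identity
\[
(\|w\|_2+\|w'\|_2)^2-\|w+w'\|_2^2=\|w\|_2\|w'\|_2\|p-p'\|_2^2 .\qedhere
\]
\end{proof}

The solutions $u$ and $u_h$ exist by weak compactness, and they are unique by \eqref{growth}.

\subsection{Karush--Kuhn--Tucker conditions}

Put $\beta(t)=B^\top x(t)$, $\beta_k=B^\top\hat x_k$ and $d_k=\hat u_k-\hat u_{k-1}$.

\begin{lemma}\label{lem:kkt}
There are $\nu\in\R^n$, a finite measure $\mu\ge0$ on the contact set, and a nondecreasing Lipschitz function $S$ with finitely many affine pieces, such that $u=S(\sigma)$ almost everywhere, where
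\[
\sigma(t)=-B^\top e^{A^\top(T-t)}\nu-\int_{(t,T]}B^\top e^{A^\top(s-t)}x(s)\,d\mu(s).
\]
In particular $u$ has bounded variation and, as measures,
\begin{equation}\label{du}
|du|\le C\,dt+C|\beta|\,d\mu .
\end{equation}
There are also numbers $\mu_k\ge0$, which vanish unless $|\hat x_k|=\theta$, such that
\begin{equation}\label{dk}
d_k=L_k\mu_k\beta_k+O(h),\qquad 0\le L_k\le\sqrt T/\lambda,\qquad \sum_k\mu_k\le C .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:repair}, $u$ minimizes $J+CV$ over $\|w\|_\infty\le1$. Both terms are convex and continuous on $L^2$. A subgradient of $CV$ at $u$ acts on a state variation $\delta x$ as $\nu^\top\delta x(T)+\int x^\top\delta x\,d\mu$. Here $|\nu|\le C$, and $\mu\ge0$ has mass at most $C$ and is supported on the contact set. This subgradient is represented by the function $-\sigma$. The optimality condition therefore gives $u=S(\sigma)$ with
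\[
S(\sigma)=\operatorname{sign}(\sigma)\min\big\{1,\ \lambda^{-1}\|u\|_2(|\sigma|-1)_+\big\}.
\]
Since $d\sigma=O(1)\,dt+\beta\,d\mu$, we obtain \eqref{du}.

The same argument applies to $J+CV_N$ on step functions, with a measure $\sum_k\mu_k\delta_{t_k}$. It gives $\hat u_k=S_h(\hat\sigma_k)$, where $S_h$ is defined with $\|u_h\|_2$ in place of $\|u\|_2$, and $\hat\sigma_k$ is the cell average of the corresponding $\sigma$. We have $\hat\sigma_k-\hat\sigma_{k-1}=\mu_k\beta_k+O(h)$, and the difference quotients of $S_h$ lie in $[0,\sqrt T/\lambda]$. This proves \eqref{dk}.
\end{proof}

\subsection{Convergence}

\begin{lemma}\label{lem:error}
$\|u_h-u\|_2+\max_t|x_h(t)-x(t)|\le Ch$.
\end{lemma}

\begin{proof}
Bounded variation gives $\|\Pi u-u\|_1\le Ch$. Since $\Pi u-u$ has mean zero on each cell, $x_{\Pi u}-x=O(h^2)$ at the grid points. Also $J(\Pi u)\le J(u)$. Lemma \ref{lem:repair} now gives $J(u_h)\le J(u)+Ch^2$.

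On each cell $\ddot x_h$ is bounded, so $V(u_h)\le Ch^2$. By convexity and Lemma \ref{lem:repair}, $J(\frac12(u+u_h))\ge J(u)-Ch^2$. Inequality \eqref{growth} yields $\|u_h-u\|_2\le Ch$, and the state estimate follows.
\end{proof}

If $\xi$ is changed slightly, $w^\circ$ can be corrected by means of $R$. Hence the constants in Lemmas \ref{lem:repair}--\ref{lem:error}, and the lower bound on $N$, are locally uniform in $\xi$.

\begin{lemma}\label{lem:contact}
Put $f_k=-\frac12\big(F(\hat x_k,\hat u_k)+F(\hat x_k,\hat u_{k-1})\big)$. If $|\hat x_k|=\theta$, then
\begin{gather}
G(\hat x_k,\hat u_k)+\tfrac h2F(\hat x_k,\hat u_k)\le Ch^2,\qquad
-G(\hat x_k,\hat u_{k-1})+\tfrac h2F(\hat x_k,\hat u_{k-1})\le Ch^2,\label{taylor}\\
\beta_kd_k\le hf_k+Ch^2.\label{key}
\end{gather}
Moreover, $u$ has a continuous representative, and $u_h\to u$ uniformly.
\end{lemma}

\begin{proof}
Taylor expansion of $|\hat x_{k\pm1}|^2\le|\hat x_k|^2$ gives \eqref{taylor}, and adding the two inequalities gives \eqref{key}. Multiplying \eqref{dk} by $d_k$, we get $d_k^2\le Ch\mu_k+Ch|d_k|$ for every $k$. Hence $d_k^2\le Ch\mu_k+Ch^2$ and $\sum_kd_k^2\le Ch$. The piecewise linear interpolants of $(\hat u_k)$ are therefore bounded in $H^1$, and they lie within $O(\sqrt h)$ of $u_h$. The last assertion follows from the Arzel\`a--Ascoli theorem and Lemma \ref{lem:error}.
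\end{proof}

\section{Proof of the limiting behavior}\label{app:B}

Write $g(t)=\frac12(|x(t)|^2-\theta^2)$ and $F(t)=F(x(t),u(t))$. Then $g\in C^1$ and $\dot g=G(x,u)$. Call a sequence of pairs $(N,k)$ \emph{steep} if $N\to\infty$, $|d_k|/h\to\infty$, and $t_k$ converges to some $\tau$. If an assertion of Theorem \ref{thm:upper} fails, then by compactness it fails along a steep sequence. All estimates below concern the late terms of such a sequence.

\begin{lemma}\label{lem:steep}
Along a steep sequence,
\begin{gather}
h\ll|d_k|\lesssim|\beta_k|\ll f_k,\qquad d_k^2\lesssim hf_k,\label{chain}\\
F(\hat x_k,\hat u_k)=-(1+o(1))f_k,\qquad |G(\hat x_k,\hat u_k)|\le hf_k,\label{FG}\\
\beta(t_k)=(1+o(1))\beta_k\ne0,\qquad \dot g(t_k)=o(\beta(t_k)).\label{ratio}
\end{gather}
The limit $\tau$ is a degenerate contact time, and $f_k\to0$.
\end{lemma}

\begin{proof}
By \eqref{dk}, we have $\mu_k>0$, $\beta_kd_k>0$ and $|d_k|\lesssim|\beta_k|$. So $|\hat x_k|=\theta$, and \eqref{key} reads $|\beta_k||d_k|/h\le f_k+Ch$. This gives \eqref{chain}.

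Both values of $F$ in \eqref{taylor} equal $-f_k+O(d_k)$, and $G(\hat x_k,\hat u_k)-G(\hat x_k,\hat u_{k-1})=\beta_kd_k>0$. Hence \eqref{taylor} gives \eqref{FG}. By Lemmas \ref{lem:error} and \ref{lem:contact}, $\beta(t_k)=\beta_k+O(h)$ and
\[
\dot g(t_k)=G(\hat x_k,\hat u_k)+\beta_k\big(u(t_k)-\hat u_k\big)+O(h)=o(\beta_k),
\]
which proves \eqref{ratio}.

The time $\tau$ is a contact time, so $\dot g(\tau)=0$. As $f_k$ is bounded, \eqref{chain} gives $\beta(\tau)=0$, and so $\beta(t)=O(t-\tau)$. Therefore
\[
\dot g(t)=G(x(t),u(\tau))+\beta(t)\big(u(t)-u(\tau)\big)=F(\tau)(t-\tau)+o(t-\tau).
\]
By \eqref{ratio}, $t_k\neq\tau$ and $\dot g(t_k)=o(t_k-\tau)$. Thus $F(\tau)=0$, and $f_k\to-F(\tau)=0$.
\end{proof}

\paragraph{Part (a).} Along a steep sequence, $d_k^2\lesssim hf_k=o(h)$.

\paragraph{Part (c).} If no contact time is degenerate, there is no steep sequence. Suppose instead that $y^\top Ay$ vanishes on $B^\perp$. Then $G(y,v)=(B^\top y)(v+p^\top y)$ for some $p\in\R^n$. Since $F=(\nabla_yG)^\top(Ay+Bv)$, on bounded sets we have
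\[
|B^\top y|\,|F(y,v)|\lesssim|G(y,v)|+(B^\top y)^2 .
\]
Along a steep sequence, \eqref{FG} would give $|\beta_k|f_k\lesssim hf_k+\beta_k^2$. This contradicts \eqref{chain}.

\paragraph{Part (b).} Take a steep sequence. After passing to a subsequence, all $t_k$ lie in an open interval $I$ with endpoint $\tau$ on which either $g<0$ or $g\equiv0$. We claim that
\begin{equation}\label{Fbeta}
|F(t_k)|\lesssim|\beta(t_k)| .
\end{equation}

Suppose that $g<0$ on $I$. Then $\sigma$ agrees on $I$ with an entire function. After shrinking $I$, its values lie in a single affine piece of $S$. So $u$, $g$ and $\beta$ also agree on $I$ with entire functions. By \eqref{ratio}, $\dot g$ vanishes at $\tau$ to higher order than $\beta$. Hence $\ddot g=O(\beta)$ near $\tau$, and $F=\ddot g-\beta\dot u=O(\beta)$.

Suppose that $g\equiv0$ on $I$. On $I'=\{t\in I:\beta(t)\ne0\}$ we have $u=-x^\top Ax/\beta$. So $u$ is smooth there and $\beta\dot u+F=0$. Put $\rho=|F/\beta|=|\dot u|$. By \eqref{du}, there is $K\ge1$ such that $\rho\,dt\le C|\beta|\,d\mu$ on the open set $\Omega=\{t\in I':\rho>K\}$. Since $|\dot F|\le C(1+|\dot u|)$, we get
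\[
\int_\Omega\Big(|\dot\rho|+\Big|\frac{d}{dt}\log|\beta|\Big|\Big)dt\le C\int_\Omega\frac{\rho}{|\beta|}\,dt\le C .
\]
Thus $\beta$ is nonzero at both endpoints of every component of $\Omega$. The endpoint nearer to $\tau$ therefore lies in $I'$, and $\rho=K$ there. It follows that $\rho\le K+C$ on $I'$. This proves \eqref{Fbeta}.

By \eqref{Fbeta} and Lemma \ref{lem:steep}, $F(t_k)=o(f_k)$. Comparing this with \eqref{FG} and using Lemma \ref{lem:error}, we find $|\hat u_k-u(t_k)|\ge cf_k$. Fix a small $\delta>0$. On $[t_k,t_k+\delta f_k]$, both $|B^\top x|$ and $|B^\top x_h|$ are at most $C\delta f_k+o(f_k)$. By \eqref{du} and \eqref{dk}, the oscillations of $u$ and $u_h$ on this interval satisfy a bound of the same form. If $\delta$ is small enough, then $|u_h-u|\ge cf_k/2$ on the whole interval. Lemma \ref{lem:error} gives $f_k^3\lesssim h^2$, and so $d_k^2\lesssim hf_k\lesssim h^{5/3}$. This completes the proof of Theorem \ref{thm:upper}. \qed

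\section{Proof of optimality of the rate}\label{app:C}

We first design a self-similar sequence of contacts that has an oscillating mode. We then realize it in a linear plant, perturb it into a family of exact solutions, and apply Baire's theorem. Auxiliary symbols from the previous appendices are reused with new meanings.

\subsection{A kernel with an oscillating mode}

Fix $\zeta=\frac45e^{\mathrm i}$. Consider functions $\psi\in C^2(\R)$ with $\psi(0)=0$ and
\[
\|\psi\|_*=\max_{0\le i\le2}\,\sup_y e^{-|y|/2}|\psi^{(i)}(y)|<\infty .
\]
For $b\in[1,\infty]$ and $y\ge0$, put
\[
H(y)=e^{-y}\int_0^y\psi(t-y)\psi(t)e^{(t-y)/b}dt,\qquad
E(y)=e^{-y}\int_0^y\psi(t)e^{(t-y)/b}dt,
\]
and let $H=E=0$ for $y<0$. Differentiation under the integral shows that $H\in C^2(\R)$. It also shows that $e^{y/4}(H,H',H'',E,E')$ is bounded and depends continuously on $(\psi,1/b)$ in the supremum norm. Define
\[
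W(y)=\sum_{l\in\mathbb Z}H(y+l),\qquad
\mathcal L(f)=\Big(\sum_{l\ge1}f(l)\zeta^l,\ \sum_{l\ge1}f'(l)(1-\zeta^l)\Big).
\]

\begin{lemma}\label{lem:kernel}
There are an odd integer $d$, an even integer $b>2d$, and a real polynomial $\kappa$ of degree less than $d$ with $\kappa(1)=0$, such that the following hold for $\psi(y)=\kappa(e^{y/b})$.
\begin{enumerate}
\item[(i)] $H(1)>0$, $W(0)>0>W''(0)$, and $W$ attains its maximum exactly at the integers.
\item[(ii)] Some $\mathbf v\in\mathbb C^2$ satisfies $\mathcal L(H)\mathbf v=\mathcal L(H')\mathbf v=0$ and $\mathcal L(E)\mathbf v\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first obtain (i) and (ii) for $b=\infty$ and a compactly supported $\psi$. Let $\varphi\ge0$ be smooth, even and supported in $(-\frac14,\frac14)$, with $\int\varphi^2=1$. The function $\Gamma=\varphi*\varphi$ is even and supported in $(-\frac12,\frac12)$. It has the unique maximum $\Gamma(0)=1$, and $\Gamma''(0)<0$. For $\alpha=(\alpha_0,\alpha_1,\alpha_2)\in\R^3$, $\alpha_3=1$ and $y\ge0$, put
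\[
\psi(y)=e^y\varphi(y-\tfrac12),\qquad
\psi(-y)=e^y\Big(\alpha_0\varphi'(y-\tfrac12)+\sum_{l=1}^3\alpha_l\varphi(y-l+\tfrac12)\Big).
\]
Then $H(y)=\alpha_0\Gamma'(y-1)+\sum_{l=1}^3\alpha_l\Gamma(y-l)$, so $W'(0)=\alpha_0\Gamma''(0)$. Let $P(z)=\alpha_1z+\alpha_2z^2+z^3$. When $\alpha_0=0$,
\[
W=P(1)\sum_l\Gamma(\cdot+l),\qquad \mathcal L(H)=(P(\zeta),0),\qquad
\mathcal L(H')=\big(0,\Gamma''(0)(P(1)-P(\zeta))\big).
\]
At $\alpha^*=(0,|\zeta|^2,-2\re\zeta)$ we have $P(\zeta)=0$ and $P(1)=|1-\zeta|^2>0$. So (i) holds. Property (ii) holds with $\mathbf v=(1,0)^\top$, because $\mathcal L(E)\mathbf v=\frac{\zeta}{e-\zeta}\int_0^1\psi\ne0$.

Let $\mathcal D$ be the determinant with rows $\mathcal L(H)$ and $\mathcal L(H')$. At $\alpha^*$, the derivatives $\partial\mathcal D/\partial\alpha_l=\Gamma''(0)P(1)\zeta^l$, $l=1,2$, are linearly independent over $\R$. Hence $\alpha^*$ is a nondegenerate zero of the polynomial map $\alpha\mapsto(W'(0),\mathcal D)\in\R\times\mathbb C$.

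The function $\psi$ is affine in $\alpha$, with four coefficient functions. If these are perturbed slightly in $\|\cdot\|_*$, keeping the value zero at $0$, and if $b$ is large, then the map still has a zero near $\alpha^*$. At that zero, (i) and (ii) hold by continuity, with $\mathbf v$ near $(1,0)^\top$.

It remains to choose the perturbations. Every continuous function of compact support can be approximated by polynomials in the supremum norm with weight $e^{-|y|/2}$. This classical fact follows from the Hahn--Banach theorem: a measure with an exponential moment has an analytic Fourier transform, so it is zero if all its moments vanish. Apply this to the second derivatives of the four functions, and integrate twice from $0$. We obtain polynomial approximations $\pi$ in $\|\cdot\|_*$ with $\pi(0)=0$. Fix an odd $d$ above their degrees. As $b\to\infty$, we have $\pi(b(e^{y/b}-1))\to\pi(y)$ in $\|\cdot\|_*$, and the left side is a polynomial in $e^{y/b}$ of degree less than $d$. Any large even $b$ will do.
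\end{proof}

\subsection{The plant}

Fix $d,b,\kappa$ as in Lemma \ref{lem:kernel}, and put
\[
a=b+d+1,\quad M=3b,\quad r=e^{-1/b},\quad \gamma=\frac{W(0)}b>0,\quad \gamma_0=\frac1b\sum_{l\ge1}E(l).
\]
Note that $a$ is even. Define polynomials $k$ and $c_i$ by
\[
k(s,\rho)=s^d\kappa(\rho/s)=\sum_{i=1}^{d-1}c_i(s)\frac{(s-\rho)^i}{i!},\qquad
c_i(s)=(-1)^i\kappa^{(i)}(1)s^{d-i}.
\]
Also let $c_0(s)=-\gamma_0s^{b+1}$, and let $c_i=0$ for $i\ge d$. All the $c_i$ vanish at $s=0$.

We use a reversed time $s\in[-1,s_*]$, with $t=s_*-s$ and $T=1+s_*$. The number $s_*>0$ is chosen later. Let $\eb_0,\dots,\eb_{n-1}$ be a basis of $\R^n$, and let $\Nn\eb_i=\eb_{i+1}$ with $\eb_n=0$. The plant is
\[
dx/ds=\Nn x+\eb_0u,\qquad\text{that is,}\quad A=-\Nn,\quad B=-\eb_0 .
\]
The trajectory with $u=\frac12$ and $x(-1)=0$ is
\[
\bar x(s)=\frac12\sum_{i<n}\frac{(1+s)^{i+1}}{(i+1)!}\,\eb_i .
\]
We now choose $n$ and the inner product on $\R^n$. In an orthonormal basis, the problem then has the form of Section \ref{sec:state}.

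\begin{lemma}\label{lem:plant}
For some $n\ge2M$ there is an inner product on $\R^n$ in which $\eb_0,\dots,\eb_{M-1}$ are orthonormal, $|\bar x(s)|<1$ on $[-1,0)$, and, as $s\to0$,
\[
|\bar x(s)|^2=1-2\gamma s^a+O(s^M),\qquad
\langle\bar x(s),\eb_i\rangle=c_i(s)+O(s^M)\quad(i<M).
\]
\end{lemma}

\begin{proof}
Let $\mathbf f_0,\dots,\mathbf f_{2M-1}$ be the standard basis of $\R^{2M}$. Near $s=0$, put
\[
\chi(s)=\big(c_0(s),\dots,c_{M-1}(s),\ \chi_*(s),s,s^2,\dots,s^{M-1}\big),
\]
where $\chi_*>0$ is determined by $|\chi|^2=1-2\gamma s^a$. The vectors $\mathbf f_i$ and $\chi^{(i)}(0)$, $0\le i<M$, form a basis of $\R^{2M}$. Near $s=-1$, put $\chi(s)=\frac12\sum_{i<M}(1+s)^{i+1}\mathbf f_i/(i+1)!$. Join the two pieces smoothly inside the open unit ball. Then $(1-|\chi|^2)/s^a$ is continuous and positive on $[-1,0]$.

By approximation in $C^M$ and Hermite interpolation, we may replace $\chi$ by a polynomial curve with the same derivatives up to order $M$ at both endpoints. Since $a<M$, the positivity is preserved.

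Take $n\ge\max(\deg\chi,2M)$. There is a linear map $L:\R^n\to\R^{2M}$ with $L\bar x=\chi$, and it satisfies $L\eb_i=\mathbf f_i$ for $i<M$. The span of the vectors $\eb_i$ and $\bar x^{(i)}(0)$, $i<M$, is therefore a complement of $\ker L$. Let $Q$ be the projection onto $\ker L$ along this span. Then $Q\bar x(s)=O(s^M)$, and the norm $(|Lx|^2+\delta|Qx|^2)^{1/2}$ has all the required properties for small $\delta>0$.
\end{proof}

\subsection{Extremals}

We work with points $z=(s,\eta,q)$, where $\eta=\sum\eta_i\eb_i\in\R^n$ and $q(\rho)=\sum_{i<n}q_i\rho^i$ is a polynomial that represents the costate. Define the following functions of $z$:
\[
x=\bar x(s)+\eta,\qquad v=q(s),\qquad g=\tfrac12(|x|^2-1),\qquad \beta=\langle x,\eb_0\rangle .
\]
Define vector fields, acting on functions as derivations, by
\begin{align*}
X&:\quad s'=1,\quad \eta'=\Nn\eta+v\eb_0,\quad q'=0,\\
Y&:\quad s'=0,\quad \eta'=0,\quad q'=\big[\rho\mapsto\langle x,e^{\Nn(s-\rho)}\eb_0\rangle\big],\\
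Z&=Y-\frac{\beta^2}{X^2g}\,X\qquad\text{on }\{X^2g<0\}.
\end{align*}
We have $Yg=Y\beta=0$, $Yv=\beta$ and $Y(Xg)=\beta^2$. So $Z$ preserves the set $\Sigma=\{g=Xg=0\}$. Also $Z\beta=O(\beta^2)$. Along a $Z$-arc, therefore, either $\beta\equiv0$ and $s,\eta$ are constant, or $\beta$ never vanishes and $s$ increases strictly. These two cases describe a touch point and a boundary arc.

\begin{lemma}\label{lem:suff}
Consider a curve that issues from $z=0$ and ends at $s=s_*$. Suppose that it consists of forward $X$-arcs in $\{g\le0\}$ and forward $Z$-arcs in $\Sigma$, accumulating only at $z=0$. Suppose also that $|v|<\frac12$ and that the total flow time of the $Z$-arcs is finite. Put $u=\frac12+v$ for $s>0$ and $u=\frac12$ for $s\le0$. Then $u$ solves \eqref{P} with $\xi=x(s_*)$ and $\theta=1$, for every $\lambda>0$.
\end{lemma}

\begin{proof}
The trajectory equals $\bar x$ for $s\le0$, so $u$ is feasible by Lemma \ref{lem:plant}. Let $\mu$ be the image under $s$ of the flow time on the $Z$-arcs. This measure is supported where $|x|=1$, and for almost every $\rho>0$,
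\[
u(\rho)-\tfrac12=\int_{(0,\rho)}\langle x(s),e^{\Nn(s-\rho)}\eb_0\rangle\,d\mu(s).
\]
Let $u+w$ be feasible, with trajectory $x+\delta x$. Then $\delta x(s)=-\int_s^{s_*}e^{\Nn(s-\rho)}\eb_0w(\rho)\,d\rho$. The $\eb_0$-coordinate of the equation $\delta x(-1)=0$ gives $\int w=0$. Since $\langle x,\delta x\rangle\le0$ where $|x|=1$, Fubini's theorem gives
\[
\int uw=-\int\langle x,\delta x\rangle\,d\mu\ge0 .
\]
Hence $\|u+w\|_2\ge\|u\|_2$. Since $u>0$, also $\|u+w\|_1\ge\int(u+w)=\|u\|_1$.
\end{proof}

\subsection{Rescaling and the return map}

Let $D_\ve$ multiply $s$ by $\ve$, $\eta_i$ by $\ve^{b+1+i}$, and $q_i$ by $\ve^{p_i}$, where
\[
p_i=b-i\quad(i<d),\qquad p_i=\max(3b/2-i,\,1)\quad(i\ge d).
\]
All these exponents are positive. Let $X_\ve,Y_\ve,Z_\ve,g_\ve,\beta_\ve$ be the pullbacks by $D_\ve$ of
\[
\ve X,\qquad \ve^{b-d}Y,\qquad \ve^{b-d}Z,\qquad \ve^{-a}g,\qquad \ve^{-b-1}\beta .
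\]
We claim that these differ by $O(\ve^{b/2})$ from the following \emph{model}, in which unlisted components are zero:
\begin{gather*}
X_0:\ s'=1,\ \ \eta'=\Nn\eta+\Big(\sum_{i<d}q_is^i\Big)\eb_0,\qquad\quad Y_0=Z_0:\ q'=k(s,\cdot),\\
g_0=\sum_{i=1}^{d-1}c_i(s)\eta_i-\gamma s^a,\qquad\quad \beta_0=\eta_0-\gamma_0s^{b+1}.
\end{gather*}
The estimate holds with all derivatives on compact sets, which for $Z_\ve$ must lie in $\{X_0^2g_0<0\}$. To verify it, we use Lemma \ref{lem:plant} and $d<b/2$. Apart from $Z$, all the objects are polynomial, so it suffices to count powers of $\ve$.
\begin{itemize}
\item For $X$, note that $p_i+i\ge3b/2$ when $i\ge d$.
\item The terms omitted from $g$ are $O(\ve^{2b+2})$, and $2b+2-a\ge b/2$. The terms omitted from $\beta$ are $O(\ve^M)$.
\item The coefficient of $\rho^i$ in $Yq-k(s,\cdot)$ is $O(\ve^{b+1})$ for $i<2b$ and $O(1)$ for $i\ge2b$. It is multiplied by $\ve^{b-d-p_i}$. Here $p_i\le3b/2-d$ for all $i$, and $p_i=1$ for $i\ge2b$.
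\item Finally, $Z_\ve=Y_\ve-\ve^{2b-2d+2}\big(\beta_\ve^2/X_\ve^2g_\ve\big)X_\ve$.
\end{itemize}
The model itself is invariant under this rescaling.

Let $(m_j,y_j)$, $j\ge-1$, be uniformly close to $(1,-j)$. Consider the model curve that issues from $z=0$ and follows $X_0$, except that at each $s_j=e^{y_j/b}$ it follows $Y_0$ for the time $m_js_j^{b-d}$. With $s=e^{y/b}$, its input is $v(s)=\sum_{y_j<y}m_je^{y_j}\psi(y-y_j)$. Moreover, $\eta_0=\int_0^sv$ and $g_0=\int_0^sk(s,\rho)v(\rho)\,d\rho-\gamma s^a$. A change of variables gives
\begin{equation}\label{model}
g_0=\frac{s^a}b\Big(\sum_jm_jH(y-y_j)-W(0)\Big),\qquad
\beta_0=\frac{s^{b+1}}b\Big(\sum_jm_jE(y-y_j)-\sum_{l\ge1}E(l)\Big).
\end{equation}

For $(m_j,y_j)=(1,-j)$, let $z_*$ be the point at which this curve arrives at $s=1$. Then $\beta_0(z_*)=0$. Along the curve, for $0<s\le1/r$,
\begin{equation}\label{base}
g_0=s^a\big(W(b\log s)-W(0)\big)/b .
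\end{equation}
On the $Y_0$-arc starting at $z_*$, the function $X_0^2g_0$ is affine in the flow time. It equals $bW''(0)$ at both ends, so it is negative on the whole arc.

For $z$ near $z_*$ and small $\ve\ge0$, define $\mathcal R_\ve(z)$ as follows. Starting at $z$, follow $Z_\ve$ for a time $\tau_1$ and then $X_\ve$ for a time $\tau_2$. Choose $(\tau_1,\tau_2)$ near $(1,1/r-1)$ so that $g_\ve=X_\ve g_\ve=0$ at the endpoint. Then apply $D_r$.

At $(z,\ve)=(z_*,0)$, the Jacobian of these two equations with respect to $(\tau_1,\tau_2)$ is triangular. By \eqref{model} and \eqref{base}, its diagonal entries are nonzero multiples of $H(1)$ and $W''(0)$. So the implicit function theorem applies, and it shows that $\mathcal R_\ve$ is smooth and
\begin{equation}\label{ret}
\mathcal R_0(z_*)=z_*,\qquad \mathcal R_\ve=\mathcal R_0+O(\ve^{b/2})\quad\text{in }C^1 .
\end{equation}

\begin{lemma}\label{lem:eig}
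The derivative $\Lambda$ of $\mathcal R_0$ at $z_*$ has a complex eigenvector $\mathbf w$ with $\Lambda\mathbf w=\zeta^{-1}\mathbf w$ and $\ell:=\nabla\beta_0(z_*)^\top\mathbf w\ne0$.
\end{lemma}

\begin{proof}
For $\alpha\in\mathbb C$, take $(m_j,y_j)^\top=(1,-j)^\top+\delta\re(\alpha\zeta^j\mathbf v)$. Let $z^{(j)}$ be the point at which the model curve arrives at $s_j$. The derivative of $z^{(0)}$ at $\delta=0$ is real-linear in $\alpha$, so it equals $\re(\alpha\mathbf w)$ for some complex vector $\mathbf w$. By scale invariance, the derivative of $D_rz^{(-1)}$ is $\re(\alpha\zeta^{-1}\mathbf w)$.

For $f=H,H',E$, the derivative of $\sum_{i>j}m_if(y_j-y_i)$ at $\delta=0$ is $\re(\alpha\zeta^j\mathcal L(f)\mathbf v)$. By Lemma \ref{lem:kernel}(ii) and \eqref{model}, both $g_0$ and $X_0g_0$ are $o(\delta)$ at $z^{(-1)}$. Hence $\mathcal R_0(z^{(0)})=D_rz^{(-1)}+o(\delta)$, which gives the eigenvalue equation. The same formula gives $\ell=\mathcal L(E)\mathbf v/b\ne0$.
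\end{proof}

\subsection{A family of exact solutions}

We use the Lyapunov--Perron method. Choose $\vartheta\in(\frac{16}{25},\frac45)$ so that no eigenvalue of $\Lambda$ has modulus $1/\vartheta$. For a large $j_0$ and each $\phi\in[0,2\pi]$, we seek points
\begin{equation}\label{orbit}
z_j=z_*+\re(e^{\mathrm i\phi}\zeta^j\mathbf w)+o_j,\qquad |o_j|\le\vartheta^j\quad(j\ge j_0),
\end{equation}
such that $z_{j-1}=\mathcal R_{r^j}(z_j)$ for $j>j_0$. By Lemma \ref{lem:eig}, this equation reads
\[
o_{j-1}=\Lambda o_j+n_j(o_j),\qquad n_j(o_j):=\mathcal R_{r^j}(z_j)-z_*-\Lambda(z_j-z_*).
\]
We have $r^{b/2}=e^{-1/2}<\frac{16}{25}$. So, by \eqref{ret}, on the ball of radius $\vartheta^j$ the map $n_j$ has size $O((\frac{16}{25})^j)$ and Lipschitz constant $O((\frac45)^j)$.

Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $\Lambda$ for eigenvalues of modulus below and above $1/\vartheta$. It suffices to solve
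\[
o_j=\sum_{i>j}\Lambda^{i-j-1}\Pi_-n_i(o_i)-\sum_{j_0<i\le j}\Lambda^{i-j-1}\Pi_+n_i(o_i),
\]
where negative powers are taken on the range of $\Pi_+$. The linear operator applied here to the sequence $(n_i)$ is bounded in the norm $\sup_j\vartheta^{-j}|\cdot|$, uniformly in $j_0$. For large $j_0$, the right side is therefore a contraction of the unit ball. It depends continuously on $\phi$, and so does its fixed point.

By construction, $D_{r^j}z_j$ lies in $\Sigma$, and it is joined to $D_{r^{j-1}}z_{j-1}$ by a $Z$-arc followed by an $X$-arc. On the $X$-arc, $g$ has a double zero at each end, and after rescaling it is $C^2$-close to \eqref{base} on $[1,1/r]$. By Lemma \ref{lem:kernel}(i), $g<0$ in the interior of this arc if $j_0$ is large. The arcs tend to $z=0$ as $j\to\infty$, and the flow time of the $j$th $Z$-arc is comparable to $r^{j(b-d)}$.

Thus, for large $j_0$, Lemma \ref{lem:suff} applies with $s_*=r^{j_0+1/2}$. It gives a solution $u$ of \eqref{P} for an initial state $\xi(\phi)$. This state is continuous in $\phi$ and satisfies $0<|\xi(\phi)|<1$.

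We next verify \eqref{S}. For large $j_0$, all contacts lie in $[0,r^{j_0+3/4}]$, and on this interval $\delta x(s)=-e^{\Nn s}\bar x(0)$ satisfies $\langle x,\delta x\rangle\le-\frac12$. By controllability, $\delta x$ extends to a trajectory with a bounded input $w$ and with $\delta x(-1)=\delta x(s_*)=0$. Adding a small positive multiple of $w$ to $u$ gives a control that satisfies \eqref{S}. None of these choices depends on $\lambda$ or $\omega$.

\subsection{Completion of the proof}

Fix $\lambda$ and $\omega$. By compactness, Lemmas \ref{lem:repair} and \ref{lem:error} hold uniformly in $\phi$ for $N\ge N_0$. For such $N$, Lemma \ref{lem:repair} shows that a limit of solutions of \eqref{PN} along a convergent sequence of parameters is again a solution. By uniqueness, $\Delta_N(\phi)$ is continuous in $\phi$. Hence the sets
\[
O_m=\{\phi:\ \Delta_N(\phi)>m\,\omega(T/N)\text{ for some }N\ge m\},\qquad m\ge N_0,
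\]
are open. By Baire's theorem it remains to prove that each of them is dense.

Let $U\subset[0,2\pi]$ be an open interval. By \eqref{orbit}, the value of $\beta$ at the start of the $j$th $Z$-arc is
\[
r^{j(b+1)}\Big(|\ell|\,(\tfrac45)^j\cos(\phi+j+\arg\ell)+O(\vartheta^j)\Big),
\]
uniformly in $\phi$. The integers are dense modulo $2\pi$, and $\vartheta<\frac45$. So for some $j\ge j_0+2$ this continuous function of $\phi$ changes sign on $U$. It then takes every sufficiently small value $\delta>0$ at some $\phi\in U$. Fix this $j$. The constants below may depend on $j$, but not on $\delta$.

On the $j$th $Z$-arc we have $Z\beta=O(\beta^2)$, $Zs=O(\beta^2)$ and $Zv=\beta+O(\beta^2)$, and the flow time lies in $[c,C]$. Thus $\beta=\delta+O(\delta^2)$ on the arc, and $u$ changes by at least $c\delta$ in a time at most $C\delta^2$. On the two adjacent $X$-arcs, $u$ is uniformly Lipschitz. Consequently, the means of $u$ over the two intervals of length $\delta^2$ adjacent to the $Z$-arc differ by at least $c\delta/2$.

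Choose $N$ with $\epsilon\delta^2/2\le h\le\epsilon\delta^2$, where $\epsilon\in(0,1)$ is independent of $\delta$. By Lemma \ref{lem:error} and the Cauchy--Schwarz inequality, replacing $u$ by $u_h$ changes each mean by at most $Ch/\delta\le C\epsilon\delta$. Fix $\epsilon$ so small that the two means of $u_h$ differ by at least $c\delta/4$. Then $u_h$ changes by this amount within $C/\epsilon$ steps. Hence
\[
\Delta_N(\phi)\ge c'\sqrt h,
\]
with $c'>0$ independent of $\delta$. As $\delta\to0$, we have $N\to\infty$ and $\omega(h)/\sqrt h\to0$. Therefore $U$ meets every $O_m$, and Theorem \ref{thm:lower} is proved. \qed

\end{document}
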